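# Projection Forces the Convergence Hierarchy of Language Learning: A Classification for Seven Control Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Suraj showed that a hypothesis space for the r.e. languages can have a computable instance of the control structure **proj** and still lack full learning power. We prove a lower bound on the power of every such space. In each of them, the chain of criteria for learning from text that runs from minimal-grammar learning, through explanatory learning and all levels of vacillatory learning, to behaviorally correct learning is strict. Above the first step, each separation has a single witness class that works for all these spaces and cannot be learned at the lower level in any space.

More generally, we take seven control structures from their paper and determine, for each of the 128 subsets, which of these separations its computable instances force. Exactly three patterns occur. We also construct a control structure that can replace **proj** in their two main theorems and that, unlike **proj**, is available in a space with the least possible power for learning in the limit.

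*Keywords:* Inductive Inference, R.E. Languages, Numberings, Control Structures, Vacillation.

## 1 Introduction

What a learner can achieve depends on the operations that it can perform on its hypotheses. Case, Jain and Suraj [CJS02] studied this dependence for spaces $V$ containing all r.e. languages. Their main theorems single out **proj**, which projects a set of pairs to its first coordinate. Together with full learning power it yields all extensional control structures. Yet its presence does not secure full learning power [CJS02, Theorem 41], and they offer it as the model of a control structure that need not help.

We ask how far that result can be improved. Can a space with **proj** be as weak as a space without it? As a scale we use the standard criteria

$$\mathbf{MinEx}_V\subseteq \mathbf{Ex}_V=\mathbf{Fex}_{1,V}\subseteq \mathbf{Fex}_{2,V}\subseteq\cdots\subseteq \mathbf{Fex}_{*,V}\subseteq \mathbf{Bc}_V. \tag{1}$$

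In acceptable spaces all these inclusions are proper [OW82, Cas99, JORS99]. Case's proof for the vacillatory levels uses multiple recursion theorems, which other spaces may lack. In a Friedberg space the whole chain collapses.

Let $\mathbf S$ be a subset of $\{\mathbf{fin},\mathbf{coinit},\mathbf{cosingle},\mathbf{intersect},\mathbf{union},\mathbf{proj},\textbf{s-1-1}\}$. Our main result, Theorem 8, determines which inclusions are proper in *every* space with computable instances of $\mathbf S$.

| $\mathbf S$ | Inclusions in (1) forced to be proper |
|---|---|
| the 10 subsets of {**fin**, **coinit**, **cosingle**} or of {**fin**, **intersect**} | none |
| the 8 further subsets of {**fin**, **coinit**, **cosingle**, **intersect**} or of {**union**, **cosingle**} | all but the last |
| the remaining 110 sets | all |

Thus, apart from **s-1-1**, which amounts to acceptability, **proj** is the only one of the seven that forces every separation by itself.

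The closest later work is by Jain and Stephan. In [JS08] they construct a Friedberg space in which every $\mathbf{Ex}$-learnable class has only finitely many infinite members. Theorem 16 obtains this weakness in the presence of control structures. In [JS10] they compare the spaces that have *full* power for various criteria. Our lower bounds make no assumption about learning power.

Section 2 fixes notation. Section 3 proves a coded recursion theorem that holds simultaneously in all spaces with suitable control structures. Section 4 proves the classification. Section 5 gives the replacement for **proj** and characterizes the uniformly r.e. classes that are learnable in the limit in every space with **proj**. Section 6 lists some problems.

## 2 Notations and Definitions

$N$ is the set of natural numbers, and intervals are intervals of $N$. We fix an arbitrary computable bijective pairing $\langle\cdot,\cdot\rangle$, with first projection $\pi$. $D_x$ is the finite set with canonical index $x$, $W$ is the standard numbering of the r.e. sets, and $K$ is the halting problem. We put $\max\emptyset=0$ and $u*x=2^{u+1}(2x+1)$. The operation $*$ is injective, and $u*x$ is even and exceeds both $u$ and $x$.

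We use two standard facts.

- A partial function $\psi$ is $K$-computable iff it has a total computable approximation $\psi_s$ that converges to $\psi$ on its domain and does not converge elsewhere. *Limiting-computable* means total and $K$-computable.
- Given a uniformly r.e. family $(A_g)$ and a $\Pi_2$ set $\Omega$, one effectively obtains a uniformly r.e. family whose $g$-th member is $A_g$ for $g\in\Omega$ and is finite otherwise. We call this *truncation outside* $\Omega$.

### 2.1 Hypothesis Spaces and Control Structures

A *computable recognizing system* (c.r.s.), or *space*, is a uniformly r.e. numbering $V$ of all r.e. sets. $V_{p,s}$ is the finite part of $V_p$ enumerated by stage $s$. The space is *acceptable* (*limiting-acceptable*) if a computable (limiting-computable) function translates $W$-indices into equivalent $V$-indices. It is *Friedberg* if it is one-one; such spaces exist [Fri58]. We fix a noneffective list $U^0,U^1,\ldots$ of all spaces.

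**Definition 1** [CJS02] The seven control structures are the following operations on sets $A,B$ and numbers $x$:

- $\mathbf{fin}(x)=D_x$, $\ \mathbf{coinit}(x)=[x,\infty)$, $\ \mathbf{cosingle}(x)=N-\{x\}$;
- $\mathbf{intersect}(A,B)=A\cap B$, $\ \mathbf{union}(A,B)=A\cup B$;
- $\mathbf{proj}(A)=\pi(A)$, $\ \textbf{s-1-1}(A,x)=\{y\mid\langle x,y\rangle\in A\}$.

An *instance* in $V$ is a total function that takes the numerical arguments and $V$-indices for the set arguments, and returns a $V$-index for the value. We write $V\models\mathbf S$ if each member of $\mathbf S$ has a computable instance in $V$. We write $V\models\text{lim-}\mathbf S$ for limiting-computable instances.

On any text for a finite set, one can find its least $V$-index in the limit. Hence every space satisfies lim-**fin** [CJS02, proof of Theorem 27, and Corollary 28].

### 2.2 Learning Criteria

A *text* for $L$ is an infinite sequence listing exactly the members of $L$, with pauses allowed. $T[s]$ is the initial segment of $T$ of length $s$. A finite sequence $\sigma$ is *in* $L$ if $\mathrm{content}(\sigma)\subseteq L$. A *learner* is a total computable map from finite sequences to indices. We fix a noneffective list $M_0,M_1,\ldots$ of all learners. Since all learning is from text, we omit the usual prefix **Txt**.

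**Definition 2** A learner identifies $L$ under one of the following criteria if the stated condition holds on every text for $L$.

- $\mathbf{Bc}_V$: almost all conjectures are $V$-indices for $L$.
- $\mathbf{Fex}_{n,V}$: almost all conjectures lie in some set of at most $n$ such indices. For $\mathbf{Fex}_{*,V}$ any finite set is allowed, and $\mathbf{Ex}_V$ is $\mathbf{Fex}_{1,V}$.
- $\mathbf{MinEx}_V$: the conjectures converge to the least $V$-index for $L$.
- $\mathbf{Fin}_V$: the learner, which here may initially abstain, makes exactly one conjecture, and it is correct.

Each symbol also denotes the collection of classes identified by a single learner. We omit the subscript $W$.

Every space translates computably into $W$, so $\mathbf{Fex}_{n,V}\subseteq\mathbf{Fex}_n$, also for $n=*$.

**Definition 3** A *weight* is a function $w:N\to N$ such that the relation $w(p)>b$ is r.e. A pair $(\sigma,b)$ *$w$-bounds $M$ on $L$* if $\sigma$ is in $L$ and $w(M(\tau))\le b$ for all $\tau\supseteq\sigma$ in $L$. If $M$ is partial, undefined values are ignored. When $w$ is the identity we say *bounds*.

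The next lemma collects standard locking and matching arguments [BB75, Ful90, JORS99]. It holds for any uniformly r.e. numbering $V$.

**Lemma 4**

(a) Suppose $M$ $\mathbf{Bc}_V$-identifies $L$. Then every sequence in $L$ extends to a *locking sequence*: a sequence $\sigma$ in $L$ with $V_{M(\tau)}=L$ for all $\tau\supseteq\sigma$ in $L$. In particular, if some $(\sigma,b)$ $w$-bounds $M$ on $L$, then $L$ has an index of weight at most $b$.

(b) If $M$ $\mathbf{Fex}_{*,V}$-identifies $L$, then some pair bounds $M$ on $L$.

(c) Whether a pair $w$-bounds $M$ on $L$ is decidable in the limit from a text for $L$, and hence with oracle $K$ from an r.e. index for $L$. From a text one can compute guesses that converge to the least such pair if one exists, and do not converge otherwise.

(d) Suppose a procedure computes in the limit, from a text for $L$, a finite set $P$ containing a $V$-index for $L$. Then it can be turned into a learner almost all of whose conjectures on that text are correct members of $P$. If $L$ is finite, these converge to the least correct member.

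PROOF. If (a) or (b) fails, alternately extend a sequence to produce a wrong, respectively larger, conjecture and append the next item of a text for $L$. This gives a text on which $M$ fails.

For (c), the condition is the conjunction of an existential and a universal statement about the text. At time $s$ guess the least pair of code at most $s$ that currently appears to satisfy it. If there is none, guess the pair of code $s$.

For (d), at time $s$ output the least $p$ in the current approximation to $P$ that maximizes
$$\max\{\ell\le s\mid \mathrm{content}(T[\ell])\subseteq V_{p,s}\ \wedge\ V_{p,\ell}\subseteq \mathrm{content}(T[s])\}.$$
This value tends to infinity if $V_p=L$ and is bounded otherwise. If $V_p=L$ is finite, it eventually equals $s$. ∎

## 3 Self-Reference Without Acceptability

A space need not contain programs that know their own indices. Along a descending chain of sets, however, self-reference is always possible up to a finite error of known extent. The next lemma proves this by a length-of-agreement argument. It is in the spirit of the approximate fixed point theorems for $W$ in [Ars81, JLSS89].

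Fix a computable map $\mathrm{seq}$ from $N$ onto the finite sequences of numbers, such that each sequence has infinitely many preimages.

**Lemma 5** Let $V^0,\ldots,V^{m}$ be spaces, and let $G_0\subseteq G_1\subseteq\cdots$ be a computable sequence of canonically given finite sets. Let $Z_{t,j}$ ($t\in N$, $j\le m$) be uniformly r.e. subsets of $\bigcup_sG_s$ with $Z_{t+1,j}\subseteq Z_{t,j}$. Then there is a $t$ with $\mathrm{seq}(t)=(p_0,\ldots,p_m)$ such that
$$Z_{t,j}\subseteq V^j_{p_j}\subseteq Z_{t,j}\cup G_t\qquad\text{for all } j\le m.$$

PROOF. Effectively list all $(m+1)$-tuples as $a_0,a_1,\ldots$. We enumerate sets $B_0,\ldots,B_m$, writing $B_{j,s}$ for the part enumerated before stage $s$.

Let $\ell(i,s)$ be the largest $\ell\le s$ such that, for every $j$, the sets $B_{j,s}$ and $V^j_{a_i(j),s}$ agree below $\ell$. Call $s$ *$i$-expansionary* if $\ell(i,s)>\ell(i,s')$ for all $s'<s$. During the construction each $i$ may hold a number, called its *ticket*.

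Stage $s$.

1. Select the least $i<s$ for which $s$ is $i$-expansionary. If there is none, select $i=s$.
2. Cancel the tickets of all $i'>i$.
3. If $i$ has no ticket, give it a ticket $t\ge s$ with $\mathrm{seq}(t)=a_i$, larger than all earlier tickets.
4. With $t$ the ticket of $i$, enumerate $Z_{t,j,s}\cap G_s$ into $B_j$ for every $j$.

End stage $s$.

There are infinitely many $i$-expansionary stages iff $B_j=V^j_{a_i(j)}$ for all $j$. Each $B_j$ is r.e., so some $i$ has this property. Take the least one. It is selected infinitely often, and smaller numbers are selected finitely often. It therefore receives a permanent ticket $t$ at some stage $s_0\le t$.

Everything enumerated before stage $s_0$ lies in $G_t$. From stage $s_0$ on, no smaller number is selected, and every ticket used is at least $t$. Hence everything then added to $B_j$ lies in $Z_{t,j}$. Since $t$ is used infinitely often, $Z_{t,j}\subseteq B_j$. ∎

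Control structures now have two tasks: to erase the error $G_t$, and to make $t$ visible to a learner. Call $\{\mathbf{proj}\}$, $\{\mathbf{union}\}$ and $\{\mathbf{intersect},\mathbf{coinit}\}$ the *basic sets*.

**Lemma 6** For each basic set $\mathbf S$ there are maps $Z_t,C_t:2^N\to2^N$ and sets $G_s$ as in Lemma 5 with the following properties.

(a) $Z_t(X)$ and $C_t(X)$ can be enumerated from $t$ and any enumeration of $X$. Each $C_t$ is injective, and $Z_{t+1}(X')\subseteq Z_t(X)\subseteq\bigcup_sG_s$ for all $X,X'$.

(b) From any text for $C_t(X)$ one can compute $t$ in the limit. For $\{\mathbf{proj}\}$ no mind change is needed.

(c) For each $V\models\text{lim-}\mathbf S$ there is a limiting-computable $g$ such that
$$Z_t(X)\subseteq V_p\subseteq Z_t(X)\cup G_t\ \Longrightarrow\ V_{g(p,t)}=C_t(X).$$
If $\mathbf S=\{\mathbf{proj}\}$ and $V\models\mathbf{proj}$, then $g$ is computable.

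PROOF. Put
$$J_t(X)=\{t*0\}\cup\{t*(x+1)\mid x\in X\}\cup\{u*x\mid u>t,\ x\in N\}.$$
Then $J_{t+1}(X')\subseteq J_t(X)\subseteq(t,\infty)$. Property (a) will be immediate in each case.

*Case* $\{\mathbf{intersect},\mathbf{coinit}\}$. Let $Z_t=C_t=J_t$ and $G_s=[0,s)$. Then $t$ is the least $u$ such that some $u*x$ occurs in the text. The function $g$ intersects with $[t,\infty)$.

*Case* $\{\mathbf{union}\}$. Let $Z_t=J_t$, $G_s=[0,s)$ and $C_t(X)=J_t(X)\cup[0,t)\cup\{2t+1\}$. The largest odd element reveals $t$. The function $g$ takes the union with $[0,t)\cup\{2t+1\}$, using lim-**fin**.

*Case* $\{\mathbf{proj}\}$. Let $O=\{\pi^i(0)\mid i\in N\}$. At most one member of $O$ is mapped to $0$ by $\pi$. So we can fix $y_0$ with $\langle0,y\rangle\notin O$ for all $y\ge y_0$. Define
$$r(c,0)=\langle0,y_0+c\rangle,\qquad r(c,h+1)=\langle r(c,h),0\rangle .$$
Under iteration of $\pi$, the number $r(c,h)$ first enters $O$ after exactly $h+1$ steps, and it does so from $r(c,0)$. Hence $r$ is injective.

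Call $R_c=\{r(c,h)\mid h\in N\}$ a *ray*, and put $\widehat X=O\cup\bigcup_{c\in X}R_c$. For nonempty $X$ we have $\pi(\widehat X)=\widehat X$. Let
$$G_s=\{r(c,h)\mid c,h<s\}\cup\{\pi^i(0)\mid i<s\},\qquad Q_t=\{r(2u+1,u-t)\mid u\ge t\},$$
$$Z_t(X)=\widehat{J_t(X)}\cup Q_0,\qquad C_t(X)=\widehat{J_t(X)}\cup Q_t .$$
The number $t$ is the only $u$ with $r(2u+1,0)\in C_t(X)$, which gives (b). Also $\pi^t(G_t)\subseteq O$ and $Q_t\subseteq\pi^t(Q_0)\subseteq Q_t\cup O$. So $g$ can apply the instance of **proj** $t$ times. ∎

**Theorem 7** Let $\mathbf S$ be a basic set and $n\in N$. For each $k$, let $X^k_{t,j}$ ($t\in N$, $j\le n$) be r.e. uniformly in $t$ and $j$. Then there are distinct numbers $t_0,t_1,\ldots$ such that every $V\models\text{lim-}\mathbf S$ has a limiting-computable $q$ with
$$V_{q(t_k,j)}=C_{t_k}(X^k_{t_k,j})\qquad\text{for all } k \text{ and all } j\le n.$$
If $\mathbf S=\{\mathbf{proj}\}$ and $V\models\mathbf{proj}$, then $q$ is computable.

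PROOF. To obtain $t_k$, apply Lemma 5 with $(k+1)(n+1)$ coordinates. For $i\le k$ and $j\le n$, coordinate $i(n+1)+j$ uses the space $U^i$ and the chain $(Z_t(X^k_{t,j}))_t$. The sequences $\mathrm{seq}(t_k)$ have different lengths, so the $t_k$ are distinct.

Let $V=U^i$, and take $g$ from Lemma 6. Put $q(t,j)=g(p,t)$, where $p$ is entry $i(n+1)+j$ of $\mathrm{seq}(t)$, or $0$ if there is no such entry. This is correct for all $k\ge i$. A finite table corrects the values for $k<i$. ∎

## 4 Control Structure Characterizations of the Separations

We now state the classification.

**Theorem 8** Let $\mathbf S$ be a subset of the seven control structures of Definition 1.

(a) If $\mathbf S\subseteq\{\mathbf{fin},\mathbf{coinit},\mathbf{cosingle}\}$ or $\mathbf S\subseteq\{\mathbf{fin},\mathbf{intersect}\}$, then some $V\models\mathbf S$ has $\mathbf{MinEx}_V=\mathbf{Bc}_V$.

Otherwise, every $V\models\text{lim-}\mathbf S$ has $\mathbf{MinEx}_V\ne\mathbf{Ex}_V$. Furthermore, for each $n\ge1$ some class outside $\mathbf{Fex}_n$ belongs to $\mathbf{Fex}_{n+1,V}$ for all $V\models\text{lim-}\mathbf S$.

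(b) If $\mathbf S\subseteq\{\mathbf{fin},\mathbf{coinit},\mathbf{cosingle},\mathbf{intersect}\}$ or $\mathbf S\subseteq\{\mathbf{union},\mathbf{cosingle}\}$, then some $V\models\mathbf S$ has $\mathbf{Fex}_{*,V}=\mathbf{Bc}_V$.

Otherwise, some class outside $\mathbf{Fex}_*$ belongs to $\mathbf{Bc}_V$ for all $V\models\mathbf S$.

We prove the lower bounds first and then construct the matching spaces.

### 4.1 Forcing the Vacillatory Levels

The next lemma is a version of Case's diagonalization [Cas99] that needs only $n+1$ languages per learner.

**Lemma 9** From $n\ge1$ and a program for a learner $M$, one can enumerate sets $X_0,\ldots,X_n$ such that one of the following holds.

(i) On some text for $X_0$, no set of at most $n$ numbers contains almost all conjectures of $M$.

(ii) The $X_j$ are distinct, and a single set of at most $n$ numbers contains almost all conjectures of $M$ on a suitable text for each of them.

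PROOF. Let $\mathrm{last}(\sigma)$ consist of the $n$ most recent distinct conjectures of $M$ along $\sigma$, or all of them if there are fewer. Let $\sigma_0$ be empty.

In stage $s$, put $\mathrm{content}(\sigma_s)$ into every $X_j$. Search for $\tau\supseteq\sigma_s$ with $M(\tau)\notin\mathrm{last}(\sigma_s)$. During the search, gradually enumerate into each $X_j$ the numbers congruent to $j$ modulo $n+1$. If $\tau$ is found, extend it to a sequence $\sigma_{s+1}$ that lists everything enumerated so far into any $X_j$, and begin the next stage.

If stage $s$ never ends, then (ii) holds for the set $\mathrm{last}(\sigma_s)$ and texts extending $\sigma_s$.

Otherwise $T=\bigcup_s\sigma_s$ is a text for $X_0$. Suppose (i) fails on $T$. Then the set $P$ of conjectures made infinitely often has at most $n$ members and contains almost all conjectures. So $P\subseteq\mathrm{last}(\sigma_s)$ for all large $s$. Each such stage produces a further conjecture outside $P$, a contradiction. ∎

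**Theorem 10** Let $\mathbf S$ be a basic set and $n\ge1$. There are classes $\mathcal L_0,\ldots,\mathcal L_n$, with union $\mathcal L\notin\mathbf{Fex}_n$, such that every $V\models\text{lim-}\mathbf S$ satisfies
$$\mathcal L_0,\ldots,\mathcal L_n\in\mathbf{Ex}_V\qquad\text{and}\qquad\mathcal L\in\mathbf{Fex}_{n+1,V}.$$
For $\mathbf S=\{\mathbf{proj}\}$, each $\mathcal L_j$ is also in $\mathbf{Fin}_V$ whenever $V\models\mathbf{proj}$.

PROOF. By Lemma 6(a) there is a map $\sigma\mapsto\sigma^t$, computable uniformly in $t$, that turns texts for $X$ into texts for $C_t(X)$. By queueing output and inserting pauses, we make it preserve length and extension.

Let $X^k_{t,0},\ldots,X^k_{t,n}$ be the sets of Lemma 9 for the learner $\sigma\mapsto M_k(\sigma^t)$. For every $t$, the learner $M_k$ fails to $\mathbf{Fex}_n$-identify some $C_t(X^k_{t,j})$. In case (i) this is immediate. In case (ii), $n$ indices cannot name $n+1$ distinct languages.

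Take the $t_k$ from Theorem 7 and put $\mathcal L_j=\{C_{t_k}(X^k_{t_k,j})\mid k\in N\}$. Then $\mathcal L\notin\mathbf{Fex}_n$.

A learner for $\mathcal L_j$ in $V$ finds $t$ by Lemma 6(b) and then computes $q(t,j)$. Both steps converge in the limit, and with computable **proj** neither needs a mind change. For $\mathcal L$, apply Lemma 4(d) to $\{q(t,0),\ldots,q(t,n)\}$. ∎

**Corollary 11** Let $\mathcal L_0,\mathcal L_1$ be the classes of Theorem 10 for a basic set $\mathbf S$ and $n=1$. No space $U$ has both of them in $\mathbf{MinEx}_U$. Hence, if $V\models\text{lim-}\mathbf S$, then $\mathbf{MinEx}_V\neq\mathbf{Ex}_V$, and $\mathbf{Ex}_V\not\subseteq\mathbf{Ex}_U$ for every Friedberg space $U$.

PROOF. Suppose both classes are in $\mathbf{MinEx}_U$, and let $q$ be the function of Theorem 7 for $W$. From a text for $L\in\mathcal L_0\cup\mathcal L_1$, compute in the limit $t$, $q(t,0)$ and $q(t,1)$. Run the learner for $\mathcal L_j$ on a computable text for $W_{q(t,j)}$. This gives, in the limit, the least $U$-index $m_j$ of that language.

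The set $\{m_0,m_1\}$ contains exactly one index for $L$. By Lemma 4(d), $\mathcal L_0\cup\mathcal L_1\in\mathbf{Ex}_U\subseteq\mathbf{Fex}_1$, a contradiction. ∎

So **proj** also helps under the two principal criteria of [CJS02]. Every space with computable **proj** learns each of two fixed classes in one shot, while no Friedberg space learns both even in the limit.

### 4.2 Forcing the Behaviorally Correct Level

Repeated projection preserves an infinite ray and erases a finite piece of one. A behaviorally correct learner can exploit this without knowing how many projections are needed.

**Theorem 12** Some class outside $\mathbf{Fex}_*$ belongs to $\mathbf{Bc}_V$ for every $V\models\mathbf{proj}$.

PROOF. We use the rays and the sets $G_s$ from the **proj** case of Lemma 6. Let $Y_t=\widehat{J_t(N)}$. It consists of $O$ and all rays $R_{u*x}$ with $u\ge t$.

Fix $k$, and define a partial $K$-computable $\psi$ as follows. On input $t$, search for a pair $(\sigma,b)$ that bounds $M_k$ on $Y_t$. If one is found, choose a set $P$ of $b+2$ numbers of the form $t*x$ whose rays miss $\mathrm{content}(\sigma)$. The sets $Y_t-R_c$, for $c\in P$, have distinct intersections with the finite set $\{r(c',0)\mid c'\in P\}$. Let $\psi(t)$ be the least $c\in P$ for which this intersection differs from those of $W_0,\ldots,W_b$.

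Put $L^k_t=Y_t-R_{\psi(t)}$ if $\psi(t)$ is defined, and $L^k_t=Y_t$ otherwise. Then $M_k$ does not $\mathbf{Fex}_*$-identify $L^k_t$. In the first case this follows from Lemma 4(a), since $(\sigma,b)$ still bounds $M_k$ on $L^k_t$. In the second it follows from Lemma 4(b).

Let $Z_t$ consist of $Y_{t+1}$ and all $r(t*x,h)$ such that $\psi_s(t)\ne t*x$ for some $s\ge h$. These sets are uniformly r.e., and $Z_{t+1}\subseteq Y_{t+1}\subseteq Z_t$. Moreover, $Z_t$ is $L^k_t$ together with at most a finite piece of one ray.

Apply Lemma 5 to $U^0,\ldots,U^k$, with this chain in every coordinate. We obtain $t_k$ with $\mathrm{seq}(t_k)=(p_0,\ldots,p_k)$. Put $L_k=L^k_{t_k}$. For $i\le k$ and all large $s$,
$$L_k\subseteq U^i_{p_i}\subseteq L_k\cup G_s,\qquad\text{and hence}\qquad\pi^s(U^i_{p_i})=L_k .$$

The class $\{L_k\mid k\in N\}$ is not in $\mathbf{Fex}_*$. Let $V=U^i$ have a computable instance $f$ of **proj**. On a text for $L_k$, find $t_k$ in the limit as the least $u$ for which some $r(u*x,0)$ occurs. At time $s$ conjecture $f^s(p)$, where $p$ is entry $i$ of $\mathrm{seq}(t)$ for the current guess $t$. This succeeds for $k\ge i$. The $t_k$ are distinct, so a finite table handles $k<i$. ∎

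**Theorem 13** For each $\mathbf s\in\{\mathbf{fin},\mathbf{coinit},\mathbf{intersect}\}$, some class outside $\mathbf{Fex}_*$ belongs to $\mathbf{Bc}_V$ for every $V\models\{\mathbf{union},\mathbf s\}$.

PROOF. Fix $k$. By recursion on $t$ we define finite, uniformly co-r.e. sets $I_t\subseteq(t,\infty)$. Given those for $u<t$, we have an r.e. index for the cofinite set
$$Y_t=[0,t)\cup\Big((t,\infty)-\bigcup_{u<t}I_u\Big).$$
Let $\psi(t)$ be the least triple $(\sigma,b,m)$ such that $\sigma$ is in $Y_t$ and $(\sigma,b)$ bounds $M_k$ on $Y_t\cup[m,\infty)$. This is partial $K$-computable from the index for $Y_t$.

Suppose $\psi_s(t)=(\sigma,b,m)$. Let $c\le s$ be the last stage at which this approximation changed, or $0$ if it has not changed. Let $I_{t,s}$ consist of the first $b+2$ numbers enumerated in $Y_t$ that exceed $c$, $t$, $m$ and $\max\mathrm{content}(\sigma)$. Let $n_{t,s}$ be the least $n\in I_{t,s}$ such that
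$$I_{t,s}\cap[n,\infty)\ne I_{t,s}\cap W_{e,s}\qquad\text{for all }e\le b .$$
It exists by counting.

If $\psi(t)$ is defined, then $I_{t,s}$ and $n_{t,s}$ converge, say to $I_t$ and $n_t$. Otherwise $\min I_{t,s}\to\infty$, and we put $I_t=\emptyset$. In both cases, $x\in I_t$ iff $x\in I_{t,s}$ for all $s\ge x$. This gives the co-r.e. index needed to continue the recursion.

Put $A_t=Y_t-I_t$ and
$$L^k_t=\begin{cases}Y_t&\text{if }\psi(t)\text{ is undefined},\\ A_t\cup[n_t,\infty)&\text{if it is defined and }\mathbf s=\mathbf{coinit},\\ A_t\cup(I_t\cap[n_t,\infty))&\text{otherwise.}\end{cases}$$
The least number missing from $L^k_t$ is $t$.

We claim that $M_k$ does not $\mathbf{Fex}_*$-identify $L^k_t$. If $\psi(t)$ is undefined, then no pair bounds $M_k$ on $Y_t$, because $Y_t\cup[m,\infty)=Y_t$ for large $m$. If $\psi(t)=(\sigma,b,m)$, then $\mathrm{content}(\sigma)\subseteq L^k_t\subseteq Y_t\cup[m,\infty)$. So $(\sigma,b)$ bounds $M_k$ on $L^k_t$, although this language differs on $I_t$ from each of $W_0,\ldots,W_b$. Lemma 4(a,b) gives the claim.

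Both $A_t\cap(t,\infty)$ and $Y_t\cap(t,\infty)$ form descending uniformly r.e. chains. Apply Lemma 5 with $G_s=[0,s)$, using both chains for each of $U^0,\ldots,U^k$. This gives distinct numbers $t_k$. The class $\{L^k_{t_k}\mid k\in N\}$ is outside $\mathbf{Fex}_*$.

Our learner must simulate the construction for $M_k$, so it needs a program for $M_k$. For this proof we therefore choose the list so that $M_k$ is computed by program $k$, and let $k$ range only over programs for total learners. Then $k$ can be read from the length $2(k+1)$ of $\mathrm{seq}(t_k)$.

Let $V=U^i\models\{\mathbf{union},\mathbf s\}$. The learner finds $t=t_k$ in the limit, and a finite table handles $k<i$. For $k\ge i$, it takes the two relevant entries of $\mathrm{seq}(t)$ and forms their unions with $[0,t)$. By lim-**fin**, this yields in the limit indices $a$ for $A_t$ and $y$ for $Y_t$. At time $s$ it applies the computable instance of **union** to its current $a$ and an index $v_s$, chosen as follows.

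- For **coinit**, $v_s$ is an index for $[n_{t,s},\infty)$.
- For **fin**, $v_s$ is an index for $E_s=I_{t,s}\cap[n_{t,s},\infty)$.
- For **intersect**, take the $s$-th approximation to the value of a lim-**fin** instance at $E_s$, and intersect it with the current $y$.

If $\psi(t)$ is defined, all ingredients converge, and the conjectures are eventually correct. Otherwise $V_{v_s}\subseteq Y_t=A_t$ for all large $s$, and again the conjectures are eventually correct. ∎

### 4.3 Spaces in Which the Criteria Collapse

**Lemma 14** Suppose a space $V$ has a weight $w$ such that

(i) from $b$ one can compute a finite set $P_b$ containing an index for each $V_p$ with $w(p)\le b$;

(ii) for each infinite $L\ne N$, $w$ is bounded on every r.e. set of $V$-indices for $L$.

Then $\mathbf{Bc}_V=\mathbf{Fex}_{*,V}$.

PROOF. Let $M$ $\mathbf{Bc}_V$-identify $\mathcal L$. We give a procedure as in Lemma 4(d).

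If $N\in\mathcal L$, fix a locking sequence for $N$. No other member of $\mathcal L$ includes its content. Once that content has appeared, output a singleton containing a fixed index for $N$.

Otherwise run the guesses $(\sigma,b)$ of Lemma 4(c). If the guess has not changed since the latest new datum (or since the start, if there is none), output $P_b$. If it has changed, output the singleton of the current conjecture of the learner for finite sets.

Let $L\in\mathcal L$ be infinite and different from $N$. The conjectures on the extensions in $L$ of a locking sequence form an r.e. set of indices for $L$. By (ii), a $w$-bounding pair exists. Hence the output converges to some $P_b$, and this set contains an index for $L$ by Lemma 4(a).

Let $L\in\mathcal L$ be finite. If the guess changes after the last new datum, the learner for finite sets takes over permanently. If not, the guess is a true $w$-bounding pair, and Lemma 4(a) applies again. ∎

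**Theorem 15**

(a) Some $V\models\{\mathbf{fin},\mathbf{coinit},\mathbf{cosingle}\}$ has $\mathbf{MinEx}_V=\mathbf{Bc}_V$.

(b) Some $V\models\{\mathbf{fin},\mathbf{coinit},\mathbf{cosingle},\mathbf{intersect}\}$ has $\mathbf{Fex}_{*,V}=\mathbf{Bc}_V$.

(c) Some limiting-acceptable $V\models\{\mathbf{union},\mathbf{cosingle}\}$ has $\mathbf{Fex}_{*,V}=\mathbf{Bc}_V$.

PROOF. (a) Call $(x,y,z)$ a *certificate* for $L$ if $x\in L$, $x<y$, $y\ne z$ and $y,z\notin L$. A nonempty set has a certificate iff it is not a value of **coinit** or **cosingle**.

Let $U$ be Friedberg. Truncate the family $\langle p,c\rangle\mapsto U_p$ outside the $K$-decidable set of pairs in which $c$ codes the least certificate for $U_p$. Obtain $V$ by adding indices for the sets $D_x$, the sets $[x,\infty)$, and the sets $N-\{x\}$ with $x\ge1$. Then $V$ has the three instances, and every infinite r.e. set has exactly one index.

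Lemma 14 with $w(p)=p$ gives $\mathbf{Bc}_V=\mathbf{Fex}_{*,V}$. For a class in $\mathbf{Fex}_{*,V}$, Lemma 4(a–c) yields in the limit an interval $[0,b]$ containing a correct index. The learner of Lemma 4(d) then converges to the least correct index.

For the other parts we use Post's simple set construction (see [Soa87]). Partition $N$ into consecutive blocks, where block $e$ has $e+1$ members. For each $i$, delete the first number enumerated in $W_i$ that lies in a block $e>i$. The remaining set $\Omega$ is co-r.e., meets every block, and has no infinite r.e. subset.

(b) Assign $W_e$ to every $g$ in block $e$, truncate outside $\Omega$, and call the resulting set $H_{2g}$. Let $H_{2x+1}=D_x$. The $V$-indices code pairs $(\Gamma,F)$ of finite sets, with
$$V_{(\Gamma,F)}=H_\Gamma-F,\qquad\text{where } H_\Gamma=\bigcap_{g\in\Gamma}H_g\text{ and }H_\emptyset=N .$$
This is a space with all four instances. Put $w(\Gamma,F)=\max(\Gamma\cup(F\cap H_\Gamma))$. The pairs of subsets of $[0,b]$ form a suitable $P_b$.

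In an r.e. set of indices for an infinite $L$, every $\Gamma$ lies in $\{2g\mid g\in\Omega\}$. So only finitely many $\Gamma$ occur. For each of them, $F\cap H_\Gamma=H_\Gamma-L$ is a fixed finite set. Thus Lemma 14 applies.

(c) For $g$ in block $e$, let $H_g=W_e$ if $g\in\Omega$ and $H_g=N$ otherwise. This family is uniformly r.e. Put
$$V_{(\Gamma,F)}=\bigcup_{g\in\Gamma}H_g\ \cup\ \bigcup_{x\in F}(N-\{x\}),\qquad w(\Gamma,F)=\max(\Gamma\cup F).$$
Both instances are computable. Since $K$ finds a member of $\Omega$ in any block, $V$ is limiting-acceptable. An index for $L\ne N$ has $\Gamma\subseteq\Omega$ and $F\subseteq\{\min(N-L)\}$. So Lemma 14 applies with the same $P_b$. ∎

A limiting-acceptable space has limiting-computable instances of all seven control structures. Part (c) therefore shows that such instances would not suffice in Theorems 12 and 13. Compare the separation of vacillatory from behaviorally correct optimality in [JS10].

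It remains to treat $\{\mathbf{fin},\mathbf{intersect}\}$. We include a new control structure for use in Section 5. Writing $\mathrm{Ev}$ and $\mathrm{Od}$ for the even and odd numbers, define
$$\mathbf{splice}(A,B)=\{x\in(A\cap\mathrm{Ev})\cup(B\cap\mathrm{Od})\mid\text{each of }A,B\text{ has an element}\ge x\}.$$
This is given by an enumeration operator, so it is an extensional control structure in the sense of [CJS02].

**Theorem 16** There is a $V\models\{\mathbf{fin},\mathbf{intersect},\mathbf{splice}\}$ such that $\mathbf{MinEx}_V=\mathbf{Bc}_V$ and each class in $\mathbf{Bc}_V$ has only finitely many infinite members. Furthermore, $\mathbf{Ex}_V\subseteq\mathbf{Ex}_U$ for every space $U$.

PROOF. Both binary operations give a finite value if either argument is finite.

Also, any finite collection of sets has a finite closure under them. To see this, let $\mathcal D$ be the finite lattice generated by the collection together with $\mathrm{Ev}$ and $\mathrm{Od}$. Choose $m$ above all elements of finite members of $\mathcal D$. Then $\mathcal D$, together with the subsets of $[0,m]$, is closed under both operations. Let $\mathcal A_e$ be the closure of $\{W_0,\ldots,W_e\}$.

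*Generators.* The positive integers are called *generators*. The generator $2x+1$ denotes $D_x$, and the generator $e*s$ has *level* $e$. A $K$-computable schedule will *reset* certain levels at each stage, and all levels at stage $0$. Call $e*s$ *live* if $s$ is the last stage at which level $e$ is reset. This is a $\Pi_2$ condition. By truncation, let $e*s$ denote $W_e$ if it is live and a finite set otherwise.

The $V$-indices code the terms built from generators by **intersect** and **splice**. Let $w(p)$ be the largest generator in term $p$. Let $\beta_i(L)$ be the second component of the least pair, if any, that $w$-bounds the $i$-th partial computable learner on $L$. Since $w$ is syntactic, $\beta_i$ does not depend on the schedule.

*The schedule.* Let $B_e$ consist of

- all defined values $\beta_i(L)$ with $i\le e$ and $L\in\mathcal A_e$;
- for each $i\le e$, the first generator of level $e$ enumerated in $W_i$, if any.

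Each $B_e$ is finite. We can list r.e. indices for the members of $\mathcal A_e$, so by Lemma 4(c) the $B_e$ are uniformly $K$-r.e. Enumerate them so that numbers entering at stage $s$ are below $s$. Reset level $e$ whenever a new number enters $B_e$.

Each level then has exactly one live generator, and it exceeds every member of $B_e$. Hence $V$ is a space with the required instances. A set $W_i$ of live generators contains none of level $e\ge i$, and so it is finite.

*Infinite languages.* Let the learner $M$ with program $i$ $\mathbf{Bc}_V$-identify $\mathcal L$, and let $L\in\mathcal L$ be infinite. All generators in a term for $L$ are live. The generators used on extensions in $L$ of a locking sequence form an r.e. set, which is therefore finite. Thus $\beta_i(L)$ is defined.

By Lemma 4(a), $L$ has a term of weight at most $\beta_i(L)$. Let $e$ be the highest level in this term, so that $L\in\mathcal A_e$. If $e\ge i$, the live generator of level $e$ would exceed $\beta_i(L)$. Hence $L$ lies in the finite collection $\mathcal A_i$.

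*Least indices.* Fix a $w$-bounding pair for each of the finitely many infinite members of $\mathcal L$. Let $b$ be the largest second component. On a text for $L\in\mathcal L$, decide in the limit whether one of these pairs $w$-bounds $M$ on $L$.

If none does, $L$ is finite, and we find its least index in the limit. If one does, Lemma 4(a) puts $L$ in the finite closure of the sets denoted by generators at most $b$. A fixed finite set of numbers distinguishes the members of this closure. So we identify $L$ in the limit and read its least index from a table. Thus $\mathcal L\in\mathbf{MinEx}_V$.

Finally, a class in $\mathbf{Ex}$ with finitely many infinite members is in $\mathbf{Ex}_U$ for every space $U$ [CJS02, Theorem 35]. ∎

PROOF OF THEOREM 8. Theorems 15 and 16 supply the collapsing spaces.

For the lower bounds, an instance of **s-1-1** gives acceptability, or limiting-acceptability in the limiting case [CJS02, Theorem 17]. It therefore gives an instance of **proj** of the same kind. Similarly, **intersect** and **cosingle** give **coinit** by iteration.

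In (a), each remaining $\mathbf S$ contains **proj**, **s-1-1** or **union**, or contains **intersect** with **coinit** or **cosingle**. So it provides a basic set, and Theorem 10 and Corollary 11 apply.

In (b), each remaining $\mathbf S$ contains **proj** or **s-1-1**, or contains **union** with one of **fin**, **coinit** and **intersect**. Theorem 12 or 13 applies. ∎ (Theorem 8)

## 5 Sharp Forms of the Results on Projection

By Corollary 11, no space with lim-**proj** has the least possible $\mathbf{Ex}$-learning power. By Theorem 16, some space with **splice** does. Nevertheless, **splice** can replace **proj** in Theorems 39 and 40 of [CJS02].

**Theorem 17** For every space $V$:

(a) $V$ is acceptable iff $\mathbf{Fin}_V=\mathbf{Fin}$ and $V\models\mathbf{splice}$.

(b) $V$ is limiting-acceptable iff $\mathbf{Ex}_V=\mathbf{Ex}$ and $V\models\text{lim-}\mathbf{splice}$.

In each part, neither condition on the right implies the other.

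PROOF. The forward implications follow by translating from $W$. Conversely, put
$$A_e=(W_e\cap\mathrm{Ev})\cup\{2\langle e,y\rangle+1\mid y\in N\},\qquad B_e=(W_e\cap\mathrm{Od})\cup\{2\langle e,y\rangle\mid y\in N\}.$$
Each of the classes $\{A_e\mid e\in N\}$ and $\{B_e\mid e\in N\}$ is in $\mathbf{Fin}$, since one datum of the right parity reveals $e$. Running their $V$-learners on computable texts yields $V$-indices for $A_e$ and $B_e$, computably in (a) and in the limit in (b). Since $\mathbf{splice}(A_e,B_e)=W_e$, we obtain the required translation.

The space of Theorem 16 has **splice** but cannot learn $\{A_e\mid e\in N\}$. For the other direction, there is a nonacceptable space with $\mathbf{Fin}_V=\mathbf{Fin}$, and a space that is not limiting-acceptable with $\mathbf{Ex}_V=\mathbf{Ex}$ [CJS02, Theorems 37 and 42]. ∎

Theorem 41 of [CJS02] makes one particular uniformly r.e. class unlearnable in a space with **proj**. We now determine all uniformly r.e. classes for which this can be done. An *orbit numbering* is the natural numbering of the sets $D_x$ and $\pi^n(A_i)$, where $x,n\in N$ and the $A_i$ are finitely many fixed r.e. sets.

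**Theorem 18** For a uniformly r.e. class $\mathcal L=\{L_0,L_1,\ldots\}$, the following are equivalent.

1. $\mathcal L\in\mathbf{Ex}_V$ for every $V\models\text{lim-}\mathbf{proj}$.
2. $\mathcal L\in\mathbf{Fex}_{*,V}$ for every $V\models\mathbf{proj}$.
3. $\mathcal L\in\mathbf{Ex}_H$ for some orbit numbering $H$.

PROOF. An orbit numbering translates in the limit into every $V\models\text{lim-}\mathbf{proj}$. So (3) implies (1), which implies (2).

Before proving that (2) implies (3), we show that equality in an orbit numbering is $K$-decidable. Each orbit $(\pi^n(A))_n$ is eventually periodic, or eventually consists of finite sets, or consists of distinct infinite sets. An orbit of the third kind can meet only another of that kind, and then the two coincide from some point on, up to a unique shift. So finitely much information decides which indices name infinite sets and which of these are equal. For indices known to name finite sets, $K$ finds canonical indices.

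Assume (2). Use generators and resets as in Theorem 16, and let $V$ number the terms $\pi^n(g)$ for generators $g$. Let $\beta_i(x)$ be the second component of the least pair that bounds the $i$-th partial computable learner on $L_x$. This function is partial $K$-computable.

Each $i$ has a counter $n$, initially $0$. At stage $s>i$, it *acts* if, for every $x\le n$, the computation of $\beta_i(x)$ halts within $s$ steps and some $V_p$ with $p\le\beta_i(x)$ agrees with $L_x$ on $[0,n]$. In that case it resets all levels $e\ge i$ and increases its counter.

This schedule asks $K$ about $V$, so its existence needs justification. Given $d$, treat the even generators in $W_d^K$ as non-live and the other even generators as live. This defines a uniformly r.e. numbering, effectively in $d$. The schedule computed from it has a set of non-live even generators $W^K_{f(d)}$, with $f$ computable. The relativized recursion theorem gives $d$ with $W^K_d=W^K_{f(d)}$, and we use this $d$.

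By the pigeonhole principle, $i$ acts infinitely often iff, for every $x$, $\beta_i(x)$ is defined and $L_x$ has a $V$-index at most $\beta_i(x)$. If every $i$ acted finitely often, $V$ would be a space with **proj**. Then (2) and Lemma 4(a,b) would give an $i$ acting infinitely often.

So let $i$ be the least number that acts infinitely often. By Lemma 4(c,d), $\mathcal L\in\mathbf{Fex}_{*,V}$. Each level below $i$ has one live generator, and all other generators denote finite sets. Hence $V$ translates $K$-computably into the orbit numbering $H$ of the sets $W_e$ with $e<i$.

Since equality in $H$ is $K$-decidable, the translation can be made to return least indices. Applying its $s$-th approximation to the $s$-th conjecture of the vacillatory learner gives an $\mathbf{Ex}_H$-learner. ∎

In particular, for **proj** the class $\mathcal L$ of Theorem 10 cannot be chosen uniformly r.e., since it satisfies (2) and is not in $\mathbf{Ex}$.

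## 6 Conclusions and Problems

Every space with computable **proj** separates all the criteria in (1), so Theorem 41 of [CJS02] cannot be strengthened to say that **proj** may contribute nothing. For learning in the limit, that stronger statement does hold for **splice**, which also characterizes acceptability and limiting-acceptability in the same way. Theorem 18 shows that no fixed uniformly r.e. class can exhibit the vacillatory separations in all spaces with **proj**.

We leave three questions open.

1. Our classification covers the seven control structures of Definition 1. Which arbitrary extensional control structures force $\mathbf{Ex}_V\ne\mathbf{Fex}_{2,V}$?
2. Corollary 11 uses two classes. Is there a single class in $\mathbf{Ex}_V-\mathbf{MinEx}_V$ for all $V\models\mathbf{proj}$?
3. Can the class in Theorem 12 be uniformly r.e.?

## References

[Ars81] M. Arslanov. On some generalizations of the fixed point theorem. *Soviet Mathematics (Izvestiya VUZ. Matematika)*, 25(5):1–10, 1981.

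[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[Cas99] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28(6):1941–1969, 1999.

[CJS02] J. Case, S. Jain, and M. Suraj. Control structures in hypothesis spaces: the influence on learning. *Theoretical Computer Science*, 270:287–308, 2002.

[Fri58] R. Friedberg. Three theorems on recursive enumeration. *Journal of Symbolic Logic*, 23(3):309–316, 1958.

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[JLSS89] C. Jockusch, M. Lerman, R. Soare, and R. Solovay. Recursively enumerable sets modulo iterated jumps and extensions of Arslanov's completeness criterion. *Journal of Symbolic Logic*, 54(4):1288–1323, 1989.

[JORS99] S. Jain, D. Osherson, J. Royer, and A. Sharma. *Systems that Learn*. MIT Press, second edition, 1999.

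[JS08] S. Jain and F. Stephan. Learning in Friedberg numberings. *Information and Computation*, 206:776–790, 2008.

[JS10] S. Jain and F. Stephan. Numberings optimal for learning. *Journal of Computer and System Sciences*, 76:233–250, 2010.

[OW82] D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.

[Soa87] R. Soare. *Recursively Enumerable Sets and Degrees*. Springer-Verlag, 1987.
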